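# Between Two Formulations: How Many Variables Does It Take to Close the Approximation Gap of Partial AUC?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Instance-wise minimax formulations of the partial AUC (PAUC) select hard negatives in one of two ways. A smoothed hinge of curvature $\kappa$ needs a few shared variables and leaves a gap of $O(1/\kappa)$. An exact selection gives every negative its own weight. We ask what lies between these extremes. Suppose that $k=\beta n$ of $n$ negatives are selected and that the instance losses are concave in $d$ maximization variables. For $d\le n/4-1$, we show that the smallest achievable gap is $\kappa^{-1}\min\{1,\sqrt{k/d}\}$, up to a factor $O(\sqrt{\log(e/\beta)})$. The upper bound comes from a third formulation, in which all instances read approximate weights from a shared sketch. The lower bound allows arbitrary minimization variables, and follows by showing that every accurate formulation contains such a sketch. A zero gap requires $d\ge n-1$, and $d=n$ suffices. We also show that the existing formulation with per-instance weights is not exact, because its min-max swap has a constant duality gap. The trade-off extends to the two-way PAUC.

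**Index Terms**—AUC Optimization, Partial AUC, Minimax Reformulation, Smoothing, Kolmogorov Width

## 1 Introduction

The Area Under the ROC Curve (AUC) measures how well a scorer ranks positives above negatives. When only part of the curve is usable, two variants are common:

- the one-way PAUC (OPAUC) compares all positives with the highest-scored fraction $\beta$ of the negatives;
- the two-way PAUC (TPAUC) also keeps only the lowest-scored fraction $\alpha$ of the positives.

Their surrogate risks involve both pairing and sorting. Jiang et al. [1], extending [2], remove both operations by minimax objectives that sum over single instances. They offer two formulations. The first smooths a hinge by a softplus and incurs a bias of $O(1/\kappa)$. The second is designed to remove this bias, and pays with one maximization variable per negative.

This leaves open whether the payment is necessary, and whether part of it buys part of the accuracy. **We determine the gap attainable with $d$ maximization variables, up to a factor that depends only on $\beta$.** Tab. 1 gives a summary.

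**Table 1.** OPAUC formulations for $n$ negatives, of which $k=\beta n\le n/2$ are selected.

| Formulation | Maximization variables | Worst-case gap |
|---|---|---|
| Softplus, before regularization and swapping [1], [2] | $1$ | $O(1/\kappa)$ |
| Per-instance weights, after swapping [1] | $n+1$ | at least $1/2$ (Prop. 1) |
| Exact (Thm. 1) | $n$ | $0$ |
| Sketched (Thm. 2) | $d$ | $O\big(\kappa^{-1}\sqrt{k\ln(en/d)/d}\big)$ |
| Any formulation in Def. 1 (Thm. 5) | $d\le n/4-1$ | $\Omega\big(\kappa^{-1}\min\{1,\sqrt{k/d}\}\big)$ |

The contributions are as follows.

- **A third formulation.** With $O(k\tau^{-2}\ln(e/\beta))$ shared variables, the gap falls to $O(\tau/\kappa)$ at unchanged curvature.
- **Nearly matching lower bounds.** The exponent $1/2$ in Tab. 1 is optimal. The order $1/\kappa$ cannot be improved until $d$ reaches the order $k\ln(1/\beta)$, the entropy of the selected set. The number of variables needed for exactness is $n-1$ or $n$.
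- **The price of being instance-wise.** Without the instance-wise requirement, the rate improves from $\sqrt{k/d}$ to $k/d$, up to logarithms.

Sec. 2 discusses earlier work and Sec. 3 defines the problem. Sec. 4 gives the constructions, Sec. 5 analyzes their optimality, and Sec. 6 concludes. Proofs are in the appendices.

## 2 Related Work

### 2.1 Minimax AUC and PAUC Optimization

The instance-wise saddle-point form of the square-loss AUC is due to Ying et al. [3]. For PAUC, [1], [2] combine it with the threshold representation of a top-$k$ average [4], [5]. Zhu et al. [6] give an exact nonsmooth estimator and an inexact smooth one, both pairwise. These works analyze particular objectives. We bound what a whole class of objectives can achieve.

### 2.2 Optimal Smoothing

The two formulations of [1] parallel two classical treatments of a nonsmooth function: smoothing it [7], and keeping a smooth saddle-point representation [8]. Samakhoana and Grimmer [9] characterize the optimal smoothings of sublinear functions. Theirs is the closest optimality result known to us, and it concerns the case without maximization variables. Our bounds cover the range between the two treatments.

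### 2.3 Widths and Sketches

Our sketches are the subspaces of Kashin [10] and Garnaev and Gluskin [11], and the one-probe membership schemes of Buhrman et al. [12]. Our lower bounds adapt two arguments from sparse recovery. One is a volume comparison [13]. The other projects a sparse sign vector onto a kernel, as Nelson et al. [14] do following Gluskin. The new steps are the reductions between formulations and sketches, and a bounded version of the projection argument.

## 3 Preliminaries

### 3.1 Notations

Let $p\in[0,1]^{n_+}$ and $q\in[0,1]^n$ be the scores of the positives and negatives. Throughout, $k=\beta n$ is an integer with $1\le k\le n/2$, and $\kappa\ge4$. The symbol $\lesssim$ hides absolute constants.

We write $x_{[j]}$ for the $j$-th largest entry of $x$, and $\|x\|_{(k)}$ for the sum of its $k$ largest absolute entries. The letter $S$ denotes a $k$-subset of $[n]$, with indicator $1_S$. The convex hull of these indicators is $\mathcal C=\{c\in[0,1]^n:\sum_jc_j=k\}$. The top-$k$ average satisfies [4], [5]

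$$T_k(x):=\frac1k\sum_{j\le k}x_{[j]}=\max_{c\in\mathcal C}\frac{\langle c,x\rangle}k=\min_s\Big\{s+\frac1k\sum_j[x_j-s]_+\Big\},\tag{1}$$

and $s=x_{[k]}$ attains the minimum. The OPAUC risk of [1] is

$$R(p,q)=\frac1{n_+k}\sum_{i=1}^{n_+}\sum_{j=1}^k(1-p_i+q_{[j]})^2 .$$

### 3.2 Formulations and Their Gap

**Definition 1.** A *$(d,\kappa)$-formulation* consists of a nonempty set $U$, a nonempty compact convex set $V\subset\mathbb R^d$, and an objective

$$\Phi(p,q,u,v)=\frac1{n_+}\sum_i\phi_i^+(p_i,u,v)+\frac1k\sum_j\phi_j^-(q_j,u,v).$$

For each $u\in U$, every loss is continuous in its score and $v$, is concave in $v$, and has a $\kappa$-Lipschitz derivative in its score. The *gap* is

$$\sup_{p,q}\Big|\inf_{u\in U}\max_{v\in V}\Phi(p,q,u,v)-R(p,q)\Big|.$$

Let $\Delta(d,\kappa)$ be the infimum of the gap over all $(d,\kappa)$-formulations.

The gap bounds the bias in optimal value for every hypothesis class and every dataset of the given size. Each loss may depend on its index and may read all variables. Nothing is assumed about $U$.

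Concavity of each loss means that every mini-batch has a concave inner problem. Some such condition is needed, since otherwise a single variable could trace a curve through all vertices of $\mathcal C$.

## 4 Sharing the Selection Weights: From OPAUC to TPAUC

### 4.1 Challenges and Roadmap

There are two obstacles. **(C1)** An exact formulation must be concave in all its maximization variables jointly. **(C2)** Few variables can only approximate $1_S$. Used directly as weights, they would accumulate errors from all $n$ negatives.

We address (C1) by changing how the positives enter the objective (Thm. 1). We address (C2) by using an approximate weight as a hint to a smoothed hinge (Thm. 2).

### 4.2 The Exact Endpoint

With the empirical class prior, the per-instance formulation of [1, Sec. 4.3.2] is

$$\min_{\substack{a,b\in[0,1]\\ s\in[0,5]}}\ \max_{\substack{\gamma\in[b-1,1]\\ c\in[0,1]^n}}\ \frac1{n_+}\sum_i\big[(p_i-a)^2-2(1+\gamma)p_i\big]-\gamma^2+s+\frac1k\sum_jc_j(N_j-s),\tag{2}$$

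where $N_j=(q_j-b)^2+2(1+\gamma)q_j$. It is obtained from a problem of value $R-1$ by exchanging $\max_\gamma$ and $\min_s$. However, the products $c_j\gamma q_j$ are not jointly concave, and the exchange can change the value.

**Proposition 1 (Duality Gap).** *If all scores equal $t\in[0,1]$, then $R-1=0$, while the value of (2) is at least $t^2/2$. For $t=0$ the value is $0$.*

The remedy is to keep $\gamma$ out of the selected losses. Put

$$P(a,\gamma)=\frac1{n_+}\sum_i\big[(p_i-a)^2+\gamma(a-p_i)\big],\qquad L_j(a)=(1-a+q_j)^2 .$$

**Theorem 1 (Exact Formulation).** *For all scores,*

$$R(p,q)=\min_{a\in[0,1]}\ \max_{\gamma\in[0,4],\,c\in\mathcal C}\ P(a,\gamma)+\frac1k\sum_jc_jL_j(a).$$

*Since $\dim\mathcal C=n-1$, it follows that $\Delta(n,\kappa)=0$.*

Appx. B.1 proves both statements.

### 4.3 A Third Formulation: Sketched Weights

#### 4.3.1 Storing the Selection

**Definition 2.** A *$\tau$-sketch of dimension $r$* is a matrix $A\in\mathbb R^{n\times r}$ and a compact convex set $W\subset\mathbb R^r$ containing $0$, such that for every $S$ some $v\in W$ satisfies $\|Av-1_S\|_\infty\le\tau$.

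**Lemma 1 (Known Sketches [10]–[12]).**

1. *There is a $1$-sketch of dimension $0$.*
2. *For $1\le r\le n$, there is a sketch of dimension $r$ with $\tau\lesssim\sqrt{k\ln(en/r)/r}$.*
3. *For $0<\tau\le1$, there is a $\tau$-sketch with $W=[0,1]^r$ and $r\lesssim k\tau^{-2}\ln(e/\beta)$. Each $(Av)_j$ is an average of $O(\tau^{-1}\ln(e/\beta))$ coordinates of $v$.*

#### 4.3.2 Correcting an Approximate Weight

Fix $\tau,\lambda>0$, and define

$$\sigma(w)=\begin{cases}3\tau,&w\le\tau,\\ 3\tau+(w-\tau)^2/(4\tau),&\tau\le w\le3\tau,\\ w+\tau,&w\ge3\tau,\end{cases}$$

$$\Omega(c,w)=\tfrac12[c-w-\tau]_+^2+\tfrac12[\sigma(w)-c]_+^2-\tfrac92\tau^2 .$$

The *guided hinge* with hint $w$ and cap $\theta\in[0,1]$ is

$$\psi_\theta(y,w)=\max_{0\le c\le\theta}\big\{cy-\Omega(c,w)/\lambda\big\}.$$

This scalar problem is piecewise quadratic in $c$, so it is solved in constant time and $c$ is never stored. As $\tau\to0$ with $w\ge0$, it becomes the classical augmented-Lagrangian smoothing of the hinge with multiplier $w$. OPAUC needs only $\theta=1$.

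**Lemma 2 (Guided Hinge).** *Let $\delta=3\tau/\lambda$.*

1. *$\psi_\theta(y,w)$ is convex and nondecreasing in $y$, and jointly concave in $(w,\theta)$.*
2. *$\partial_y\psi_\theta$ lies in $[0,1]$ and is $\lambda$-Lipschitz in $y$. The full gradient is $O(\lambda+1/\lambda)$-Lipschitz, uniformly in $\tau$.*
3. *$\psi_\theta(y,w)\le\theta[y+\delta]_+$ for every $w$.*
4. *$\psi_\theta(y,w)\ge cy$ whenever $c\in[0,\theta]$ and $|c-w|\le\tau$.*

Item 3 resolves (C2). The error is a shift in the argument of the hinge, so the threshold $s$ absorbs it once for all instances.

**Theorem 2 (Sketched Formulation).** *Let $(A,W)$ be a $\tau$-sketch of dimension $r$, and let $\lambda=\kappa/32$. Then*

$$\min_{\substack{a\in[0,1]\\ s\in[0,4+\delta]}}\ \max_{\substack{\gamma\in[0,4]\\ v\in W}}\ P(a,\gamma)+s+\frac1k\sum_j\psi_1\big(L_j(a)-s,\ (Av)_j\big)$$

*is an $(r+1,\kappa)$-formulation. Its value lies in $[R,\ R+96\tau/\kappa]$, and its objective is jointly convex in $(p,q,a,s)$.*

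See Appx. B.2 and B.3 for the proofs.

**Remark 1.** With Lem. 1(3), all constraints are uncoupled boxes. The number of coordinates read by each instance is independent of $n$, so a mini-batch gradient still takes time linear in the batch size.

### 4.4 Extension to TPAUC

Let $k_+=\alpha n_+$ be an integer with $1\le k_+\le n_+/2$, and put $\pi=\mathbf 1-p$. The TPAUC risk is

$$R^{tp}=\frac1{k_+k}\sum_{i\le k_+}\sum_{j\le k}(\pi_{[i]}+q_{[j]})^2 .$$

Define $\Delta^{tp}(d,\kappa)$ as in Def. 1, with the positive sum normalized by $1/k_+$.

**Theorem 3 (Two-Way Formulation).** *Take a $\tau_+$-sketch of dimension $r_+$ for $(n_+,k_+)$, and a $\tau_-$-sketch of dimension $r_-$ for $(n,k)$. Then*

$$\Delta^{tp}(2r_++r_-+1,\ \kappa)\le96(3\tau_++\tau_-)/\kappa .$$

The construction, given in Appx. B.4, uses four minimization variables.

## 5 Optimality Analysis

A general formulation need not contain weights, thresholds or any linear map. Nevertheless, Thm. 2 has a converse, up to a controlled amount of outlying error. All proofs for this section are in Appx. C.

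**Theorem 4 (Every Formulation Contains a Sketch).** *Suppose $\Delta(d,\kappa)<\epsilon$, and let $0<h\le1$. There are an affine map $w:\mathbb R^d\to\mathbb R^n$ and points $v_S\in\mathbb R^d$ such that, for every $S$,*

$$\sum_j\big[\,|w_j(v_S)-1_S(j)|-h\,\big]_+\le\frac{k\kappa\epsilon}{2h}.$$

We can now state the main result.

**Theorem 5 (Gap–Variable Trade-off).**

*(a) For $1\le d\le n/4-1$,*

$$\frac1\kappa\min\Big\{1,\sqrt{\frac kd}\Big\}\ \lesssim\ \Delta(d,\kappa)\ \lesssim\ \frac1\kappa\min\Big\{1,\sqrt{\frac{k\ln(en/d)}d}\Big\}.$$

*(b) For $1\le d\le\frac k4\ln\frac1{4\beta}$,*

$$\frac1{288\kappa}\le\Delta(d,\kappa)\le\frac{96}\kappa .$$

*(c) For $1\le d\le n$,*

$$\frac\beta{32\kappa}\Big(1-\frac{d+1}n\Big)\le\Delta(d,\kappa)\le\frac8{\beta\kappa}\Big(1-\frac dn\Big).$$

**Remark 2.** The two sides of (a) differ by at most $O(\sqrt{\ln(e/\beta)})$. They have the same order when $d\le k$ and when $d$ is proportional to $n$. For fixed $\beta$ and $d=o(n)$, the optimal gap is $\Theta(1/\kappa)$. Thus the softplus rate of [1] is optimal among all formulations with sublinearly many maximization variables. By (c), a zero gap requires $d\ge n-1$.

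**Remark 3.** The lower bounds freeze the positive scores and use only a tangent of the surrogate. They therefore hold for every convex differentiable surrogate $\ell$ normalized by $\ell'(0)=-2$. They also hold for pairwise objectives $\frac1{n_+k}\sum_{i,j}\phi_{ij}$ whose terms satisfy the conditions of Def. 1.

**Corollary 1 (Two-Way Trade-off).** *Let $1\le d\le\min\{n_+,n\}/4-1$ and $\Delta_0=\kappa^{-1}\min\{1,\sqrt{(k_++k)/d}\}$. Then*

$$\Delta_0\lesssim\Delta^{tp}(d,\kappa)\lesssim\Delta_0\sqrt{\ln(e/\min\{\alpha,\beta\})}.$$

Finally, we identify the source of the square root. Define $\Delta^\circ(d,\kappa)$ by dropping the sum structure from Def. 1. We require only that $\Phi$ is continuous in $(p,q,v)$ and concave in $v$, and that its gradients in $p$ and in $q$ are $\kappa/n_+$- and $\kappa/k$-Lipschitz in those variables, in the Euclidean norm. Clearly $\Delta^\circ\le\Delta$.

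**Theorem 6 (Price of Being Instance-Wise).** *For $k\le n/11$ and $1\le d\le n/44$,*

$$\frac1\kappa\min\Big\{1,\frac kd\Big\}\lesssim\Delta^\circ(d,\kappa)\lesssim\frac1\kappa\min\Big\{1,\frac{k\ln^2(e/\beta)}d\Big\}.$$

## 6 Conclusion

Smoothing and per-instance weighting are the two ends of one trade-off. Additional variables begin to help once they can encode the selected set. The gap then decays essentially as $d^{-1/2}$, and it vanishes only at about one variable per negative. A sketch combined with the guided hinge attains this rate.

We have not removed the logarithmic factor in Thm. 5(a), nor optimized the dependence on $\beta$ in Thm. 5(c). The results concern the accuracy of the objective, and we make no claim about iteration complexity or empirical performance.

## Appendix A: Standard Tools

**(F1) Widths [10], [11].** For $1\le r\le n$, there is $A\in\mathbb R^{n\times r}$ such that $A^\top z=0$ implies $\|z\|_2\le\rho\|z\|_1$, where $\rho\lesssim\sqrt{\ln(en/r)/r}$.

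**(F2) Packing [13].** For $1\le m<n$, there are at least $(n/4m)^{m/2}$ subsets of $[n]$ of size $m$ whose pairwise intersections have size less than $m/2$.

**(F3) Minimax [15].** Minimum and maximum can be exchanged for a continuous convex-concave function on a product of compact convex sets.

**(F4) Separation.** Let $F_1<F_2$ be continuous on a compact convex set, with $F_1$ concave and $F_2$ convex. Then some affine function lies strictly between them. Indeed, the truncated hypograph and epigraph are disjoint compact convex sets. They have the same projection, so a strictly separating hyperplane is not vertical.

## Appendix B: Proofs for Section 4

### B.1 Proposition 1 and Theorem 1

*Proof of Prop. 1.* All $N_j$ have a common value $N$. Since $\beta\le1/2$,

$$s+\beta^{-1}[N-s]_+\ge s+2[N-s]_+=N+|N-s|.$$

After maximizing over $c$, the objective of (2) is therefore at least $|N-s|-\gamma^2$. Both $\gamma=0$ and $\gamma=t$ are feasible, and their values of $N$ differ by $2t^2$. For any $(a,b,s)$, the two objective values thus average at least $(2t^2-t^2)/2$. For $t=0$, the choice $a=b=s=0$ gives $0$. ∎

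*Proof of Thm. 1.* Let $\Gamma(a)=T_k(L(a))$. This function is nonincreasing and $4$-Lipschitz on $[0,1]$. Let $\bar p$ and $\operatorname{Var}(p)$ be the empirical mean and variance. Since $L_j(a)$ increases with $q_j$, we have $R=\operatorname{Var}(p)+\Gamma(\bar p)$. By (1), the inner maximum is

$$\operatorname{Var}(p)+(a-\bar p)^2+4[a-\bar p]_++\Gamma(a).$$

This is at least $R$, with equality at $a=\bar p$. The losses are affine in $(\gamma,c)$ and have curvature at most $2$ in the scores. ∎

### B.2 Lemma 1

For item 1, take $Av=0$. For item 2, take $A$ from (F1). By duality,

$$\min_v\|Av-1_S\|_\infty=\max\{\langle z,1_S\rangle:A^\top z=0,\ \|z\|_1\le1\}\le\rho\sqrt k .$$

Let $W$ be the convex hull of $0$ and one minimizer for each $S$.

For item 3 we repeat the argument of [12], tracking the dependence on $\beta$. Put $\Lambda=2+\ln(n/2k)$. Use $D=\lceil2\Lambda/\tau\rceil$ tables with $B=\lceil4e^2k/\tau\rceil$ cells each. Give every $j$ one independent uniform cell in each table, and let $(Av)_j$ average these cells. Write $\mathcal N(J)$ for the cells used by a set $J$.

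**Expansion.** Let $1\le|J|=m\le2k$. If $|\mathcal N(J)|\le(1-\tau/2)Dm$, then at least $t=\lceil\tau Dm/2\rceil$ draws repeat an earlier cell. This has probability at most

$$\binom{Dm}t\Big(\frac mB\Big)^t\le\Big(\frac m{2ek}\Big)^{m\Lambda}.$$

There are at most $(en/m)^m$ such sets, and the product of these two bounds is at most $e^{-m}$. Since $\sum_{m\ge1}e^{-m}<1$, we may fix tables for which $|\mathcal N(J)|>(1-\tau/2)D|J|$ whenever $1\le|J|\le2k$.

**Encoding.** Given $S$, set $J_{-1}=[n]\setminus S$, $J_0=S$, and

$$J_{t+1}=\{j\in J_{t-1}:|\mathcal N(\{j\})\cap\mathcal N(J_t)|>\tau D\}.$$

For $t\ge0$ and $J_t\ne\emptyset$, induction gives $|J_{t+1}|<|J_t|\le k$. Otherwise $J_t$ together with $|J_t|$ elements of the disjoint set $J_{t+1}$ would violate expansion. Hence the sets are eventually empty.

Give a cell the value $1$ if the largest $t$ for which it lies in $\mathcal N(J_t)$ is even, and the value $0$ otherwise. For an index $j$, let $t$ be the largest integer with $j\in J_t$. This integer is even exactly when $j\in S$. Since $j\notin J_{t+2}$, at most $\tau D$ of its cells lie in $\mathcal N(J_{t+1})\supseteq\mathcal N(J_{t+3})\supseteq\cdots$. All its other cells hold $1_S(j)$. ∎

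### B.3 Lemma 2 and Theorem 2

*Proof of Lem. 2.* The function $\sigma$ is convex, nondecreasing and $1$-Lipschitz, and $\sigma(w)\ge\max\{3\tau,w+\tau\}$. In particular, $\Omega$ is jointly convex. Item 1 follows, because $c\ge0$ and partial maximization over a convex set preserves concavity.

For item 2, note that

$$\partial_c\Omega=[c-w-\tau]_+-[\sigma(w)-c]_+ .$$

This has slope at least $1$ in $c$, since $\sigma(w)\ge w+\tau$. The maximizer $c^*$ is the solution of $\partial_c\Omega=\lambda y$, clipped to $[0,\theta]$. It is $\lambda$-Lipschitz in $y$, $2$-Lipschitz in $w$, and $1$-Lipschitz in $\theta$. The gradient of $\psi$ in $(y,w,\theta)$ is

$$\Big(c^*,\ -\partial_w\Omega(c^*,w)/\lambda,\ \big[y-\partial_c\Omega(\theta,w)/\lambda\big]_+\Big).$$

On $c\ge0$, the gradient of $\Omega$ is Lipschitz with an absolute constant, because $|\sigma'|\le1$ and $[\sigma(w)-c]_+\sigma''(w)\le4\tau/(2\tau)=2$ almost everywhere. This proves item 2.

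Item 3 follows from $\Omega\ge\frac12[3\tau-c]_+^2-\frac92\tau^2\ge-3\tau c$.

In item 4, the first term of $\Omega$ vanishes, and $\sigma(w)\le\sigma(\tau+c)\le3\tau+c$. Hence $\Omega(c,w)\le0$. ∎

*Proof of Thm. 2.* For $L\in[0,4]^n$ and $\theta\in[0,1]$, put

$$M_\theta(L,s)=\max_{v\in W}\Big\{\theta s+\frac1k\sum_j\psi_\theta\big(L_j-s,(Av)_j\big)\Big\}.$$

We claim that

$$M_\theta(L,s)\ge\theta T_k(L)\ \text{ for all }s,\qquad M_\theta(L,L_{[k]}+\delta)\le\theta\big(T_k(L)+\delta\big).\tag{3}$$

For the first inequality, let $S$ index the $k$ largest entries of $L$, and let $v$ encode $S$. Then $\theta v\in W$, and Lem. 2(4) applies with $c=\theta1_S(j)$. The second follows from Lem. 2(3) and (1).

Thus $\min_sM_1(L(a),s)\in[\Gamma(a),\Gamma(a)+\delta]$. By Thm. 1, the value lies in $[R,R+\delta]$, where $\delta=96\tau/\kappa$.

The negative loss is $\beta s+\psi_1(L_j-s,(Av)_j)$. Its derivative in $q_j$ is $2c^*(1-a+q_j)$, with Lipschitz constant at most $16\lambda+2\le\kappa$. Concavity and joint convexity follow from Lem. 2(1). ∎

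### B.4 Theorem 3

Take squares entrywise. Expanding the risk gives

$$R^{tp}=T_{k_+}(\pi^2)+T_k(q^2)+2T_{k_+}(\pi)T_k(q).$$

For $x,y\in[0,1]$, we have $xy=\min_{a\in[0,1]}\{ay+[x-a]_+\}$. Therefore

$$R^{tp}=\min_{a\in[0,1]}\max_{\gamma\in[0,1]}\ T_{k_+}(\pi^2)+T_k(q^2+2aq)+2\gamma\big(T_{k_+}(\pi)-a\big).$$

Build $M^+$ and $M^-$ from the two sketches, with $\lambda=\kappa/32$ and $\delta_\pm=3\tau_\pm/\lambda$. Consider

$$\min_{a,s_1,s_2,s_3}\ \max_\gamma\ M_1^+(\pi^2,s_1)+M_1^-(q^2+2aq,s_2)+2M_\gamma^+(\pi,s_3)-2\gamma a .$$

The threshold in (3) does not depend on $\theta$, so one choice of $s_3$ works for every $\gamma$. Hence the value lies in $[R^{tp},R^{tp}+3\delta_++\delta_-]$.

Now maximize over $\gamma$ and the three sketch vectors together. Every loss is concave in these variables by Lem. 2(1). The curvature is at most $6\lambda+2$ for a positive and $16\lambda+2$ for a negative. ∎

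## Appendix C: Proofs for Section 5

### C.1 Step 1: Removing the Minimization Variables

**Lemma 3.** *Suppose $\Delta^\circ(d,\kappa)<\epsilon$. Put $E=2k\epsilon$ and $X=[-\frac12,\frac12]^n$. There are a compact convex $V\subset\mathbb R^d$, points $v_S\in V$, and a continuous $G:X\times V\to\mathbb R$ such that*

$$G(0,v)<E\ \text{ for all }v,\qquad G(x,v_S)\ge2\langle x,1_S\rangle\ \text{ for all }x,S.\tag{4}$$

*The function $G$ is concave in $v$, and is convex with a $2\kappa$-Lipschitz gradient in $x$. If $\Delta(d,\kappa)<\epsilon$, one can take $G=\sum_jg_j(x_j,v)$, where each $g_j$ has the same continuity, concavity, convexity and smoothness.*

*Proof.* Take a formulation of gap less than $\epsilon$. Set $p=\frac12\mathbf 1$ and $q=\frac12\mathbf 1+x$. Then $R\ge1+2T_k(x)$, with equality at $x=0$. Fix $u$ such that $\max_v\Phi<1+\epsilon$ at $x=0$, and put

$$G(x,v)=k\big(\Phi(p,q,u,v)-1+\epsilon\big)+\frac\kappa2\|x\|_2^2 .$$

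The regularity claims and the first part of (4) are immediate. For every $x$, this same $u$ satisfies $\max_v\Phi\ge R-\epsilon$. Hence $\max_vG(x,v)\ge2\langle x,1_S\rangle$. Applying (F3) to $G(x,v)-2\langle x,1_S\rangle$ gives $v_S$.

In the instance-wise case, divide the positive losses and the constant equally among the $n$ summands. ∎

### C.2 Step 2: Linearization (Theorem 4)

Take the $g_j$ from Lem. 3. We first find affine functions $\chi_j$ with

$$g_j(0,\cdot)<\chi_j,\qquad\sum_j\chi_j<E\quad\text{on }V.$$

To do so, apply (F4) for $j=1,\dots,n$ in turn to

$$g_j(0,\cdot)<E-\sum_{i<j}\chi_i-\sum_{i>j}g_i(0,\cdot).$$

Next define

$$\mu_{S,j}=\min_{|t|\le1/2}\{g_j(t,v_S)-2t1_S(j)\},\qquad\nu_{S,j}=\chi_j(v_S)-\mu_{S,j}.$$

Taking $t=0$ shows that $\nu_{S,j}\ge0$. By (4), $\sum_j\mu_{S,j}\ge0$, and so $\sum_j\nu_{S,j}\le E$.

Let $t=2h/\kappa\le1/2$. Smoothness gives $g_j(t,v)+g_j(-t,v)<2\chi_j(v)+2\kappa t^2$. By (F4), there is an affine $w_j$ with

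$$g_j(t,v)-\chi_j(v)-\kappa t^2<2t\,w_j(v)<\chi_j(v)+\kappa t^2-g_j(-t,v).$$

At $v=v_S$, substitute $g_j(\pm t,v_S)\ge\mu_{S,j}\pm2t1_S(j)$. This yields

$$|w_j(v_S)-1_S(j)|\le\frac{\kappa t^2+\nu_{S,j}}{2t}=h+\frac{\kappa\nu_{S,j}}{4h}.$$

Summing the excess over $j$ proves the theorem. ∎

### C.3 Step 3: A Bounded Test Vector

**Lemma 4.** *Under the assumptions of Thm. 4, there is a subspace $Z\subset\mathbb R^n$ of codimension at most $d+1$ on which*

$$\|z\|_{(k)}\le4h\|z\|_1+\frac{2k\kappa\epsilon}h\|z\|_\infty .\tag{5}$$

*Proof.* Let $Z$ consist of the vectors orthogonal to $\mathbf 1$ and to the range of the linear part of $w$. For $z\in Z$, let $S$ and $S'$ index its $k$ largest and $k$ smallest entries. Since $z\perp w(v_S)-w(v_{S'})$, Thm. 4 gives

$$\langle z,1_S-1_{S'}\rangle\le2h\|z\|_1+\frac{k\kappa\epsilon}h\|z\|_\infty .$$

Let $\Sigma_z(i)$ be the sum of the $i$ largest entries of $z$. It is concave in $i$ and vanishes at $0$ and $n$. For $i\le k\le n/2$, it follows that $\Sigma_z(i)\le2\Sigma_z(k)$. The same holds for $-z$. For some $i\le k$, we therefore have

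$$\|z\|_{(k)}\le\Sigma_z(i)+\Sigma_{-z}(k-i)\le2\langle z,1_S-1_{S'}\rangle.\qquad∎$$

The last term of (5) requires a test vector with bounded entries. We obtain one by projecting one coordinate vector at a time and freezing the coordinates that become large.

**Lemma 5.** *Let $Z\subset\mathbb R^n$ have codimension at most $r\le n/4$, and put $t=\lceil k/2\rceil$. Some $z\in Z$ satisfies*

$$\|z\|_\infty\le2,\qquad\|z\|_{(k)}\ge t/4,\qquad\|z\|_1\le t+\sqrt{2tr}.$$

*Proof.* Start from $z=0$. After $i$ steps we maintain $z=\xi+\zeta\in Z$ with three properties:

- $\xi$ has exactly $i$ nonzero entries, all equal to $\pm1$;
- $\|\zeta\|_2^2\le2ir/n$;
- $\|z\|_\infty\le2$.

For $i<t$, let $J=\{j:\xi_j=0,\ |\zeta_j|\le1\}$. Its complement has at most $i+\|\zeta\|_2^2\le2i\le n/2$ elements. Within the space $\mathbb R^J$ of vectors supported on $J$, let $Q$ project orthogonally onto the orthogonal complement of $Z\cap\mathbb R^J$. Its trace is at most $r$. Hence some $j\in J$ has $\|Q\mathbf e_j\|_2^2=Q_{jj}\le2r/n$.

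Choose a sign $\varsigma$ with $\varsigma\langle\zeta,Q\mathbf e_j\rangle\ge0$. Add $\varsigma\mathbf e_j$ to $\xi$, and subtract $\varsigma Q\mathbf e_j$ from $\zeta$. Then $\|\zeta\|_2^2$ grows by at most $2r/n$. The increment of $z$ lies in $Z$ and has Euclidean norm at most $1$. It is supported on $J$, where the entries of $z$ had absolute value at most $1$. All three properties are preserved.

After $t$ steps, $\|z\|_1\le t+\sqrt n\|\zeta\|_2\le t+\sqrt{2tr}$. Moreover,

$$\|z\|_{(k)}\ge\langle z,\xi\rangle\ge t\big(1-\sqrt{2r/n}\big)\ge t/4.\qquad∎$$

### C.4 Step 4: A Volume Bound

**Lemma 6.** *If an integer $m$ satisfies $k\le m<n/4$ and $d\le\frac m4\ln\frac n{4m}$, then $\Delta^\circ(d,\kappa)\ge k/(288\kappa m)$.*

*Proof.* Take $\epsilon>\Delta^\circ(d,\kappa)$ and $G$ from Lem. 3. Say that $v$ *certifies* $c\in\mathcal C$ if $G(x,v)\ge2\langle x,c\rangle$ on $X$. The certified pairs $(c,v)$ form a convex set, so every $c\in\mathcal C$ has a certificate.

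If one $v$ certifies both $c$ and $\tilde c$, then

$$2\langle x,c-\tilde c\rangle\le G(x,v)+G(-x,v)\le2E+2\kappa\|x\|_2^2 .$$

Taking $x=(c-\tilde c)/(2\kappa)\in X$ gives

$$\|c-\tilde c\|_2^2\le8k\kappa\epsilon.\tag{6}$$

By (F2), there are more than $5^d$ sets $I$ of size $m$ with pairwise intersections below $m/2$. The points $c_I=\frac km1_I\in\mathcal C$ have pairwise distances between $k/\sqrt m$ and $\sqrt2k/\sqrt m$. Choose certificates $v_I$, and let $K$ be their convex hull.

The set $K-K$ is the unit ball of a norm on its span, and the $v_I$ have diameter at most $1$ in this norm. By volume comparison, such a set has at most $5^d$ points at pairwise distances above $1/2$. Hence there are $I\ne I'$ and $v',v''\in K$ with $v_I-v_{I'}=\frac12(v''-v')$.

The points $v'$ and $v''$ certify some $c'$ and $c''$ in the convex hull of the $c_I$. The single point

$$\tfrac23v_I+\tfrac13v'=\tfrac23v_{I'}+\tfrac13v''$$

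then certifies both $\frac23c_I+\frac13c'$ and $\frac23c_{I'}+\frac13c''$. Their distance is at least $\frac{2-\sqrt2}3\cdot\frac k{\sqrt m}\ge\frac k{6\sqrt m}$. Now apply (6). ∎

### C.5 Theorem 5 and Corollary 1

*Part (a).* The upper bound follows from Thm. 2 and Lem. 1(1)–(2), with $r=0$ or $r=d-1$.

For the lower bound, take $\epsilon>\Delta(d,\kappa)$. Put $r=d+1$ and $h=\frac1{32}(1+2\sqrt{r/k})^{-1}$. Insert the vector of Lem. 5 into (5), and divide by $t\ge k/2$. This gives

$$\frac14\le4h\big(1+2\sqrt{r/k}\big)+\frac{8\kappa\epsilon}h=\frac18+\frac{8\kappa\epsilon}h .$$

Hence

$$\Delta(d,\kappa)\ge\frac1{2048\,\kappa\,\big(1+2\sqrt{(d+1)/k}\big)} .$$

*Part (b).* Use Lem. 6 with $m=k$, and Thm. 2 with the trivial sketch.

*Part (c).* For the lower bound, assume $d<n-1$, take $\epsilon>\Delta(d,\kappa)$, and apply Lem. 4 with $h=\beta/8$. An extreme point $z$ of $Z\cap[-1,1]^n$ has at least $n-d-1$ entries equal to $\pm1$. Also $\|z\|_{(k)}\ge\beta\|z\|_1$. So (5) gives $\frac\beta2(n-d-1)\le16n\kappa\epsilon$, as required.

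For the upper bound, the case $d=n$ is Thm. 1. For $d<n$, express $T_k(L(a))$ by the threshold formula in (1), and let $\lambda=\kappa/32$. Give $d-1$ negatives their own weights, using $[y]_+=\max_{c\in[0,1]}cy$. For the others, replace $[y]_+$ by

$$\max_{c\in[0,1]}\Big\{cy+\frac{c(1-c)}{2\lambda}\Big\}.$$

This function exceeds $[y]_+$ by between $0$ and $1/(8\lambda)$, and has a $\lambda$-Lipschitz derivative with values in $[0,1]$. As in Thm. 2, we obtain a $(d,\kappa)$-formulation. Its gap is at most

$$\frac{n-d+1}{8\lambda k}\le\frac{8(n-d)}{\kappa k}.\qquad∎$$

*Proof of Cor. 1.* Freezing $p=\frac12\mathbf 1$ gives exactly the risk used in Lem. 3. Freezing $q=\frac12\mathbf 1$ and setting $p=\frac12\mathbf 1-x$ gives the same risk for $(n_+,k_+)$. The lower bound of Thm. 5(a) therefore holds for each class.

For the upper bound, apply Thm. 3 with the better of the sketches in Lem. 1(1)–(2), of dimension at most $\lfloor(d-1)/3\rfloor$. ∎

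### C.6 Theorem 6

For the lower bound, take $m=\max\{k,4d\}\le n/11$ in Lem. 6. This is allowed because $\ln(n/4m)\ge1$.

For the upper bound, we already have $\Delta^\circ\le96/\kappa$, so assume $d\ge\max\{k,2\}$. Take $A$ and $\rho$ from (F1) with $r=d-1$. Put $\lambda=\kappa/32$ and $\eta=k\rho^2/\lambda$. For $v\in A^\top\mathcal C$, define

$$\Psi(L,v)=\frac1k\max\Big\{\langle c,L\rangle-\eta\sum_jc_j\ln c_j\ :\ c\in\mathcal C,\ A^\top c=v\Big\}.$$

This function is concave in $v$. It is continuous because the fibers of a linear map on a polytope vary continuously.

On $\mathcal C$, the function $\sum_jc_j\ln c_j$ is $1/k$-strongly convex in the $\ell_1$ norm, since $\sum_jz_j^2/c_j\ge\|z\|_1^2/k$. By (F1), $\eta\sum_jc_j\ln c_j$ is therefore $1/\lambda$-strongly convex in the Euclidean norm on every fiber. Hence the maximizer $k\nabla_L\Psi\in[0,1]^n$ is $\lambda$-Lipschitz in $L$.

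The objective $P(a,\gamma)+\Psi(L(a),v)$ thus has a gradient in $q$ with Lipschitz constant at most $(16\lambda+2)/k\le\kappa/k$. Finally, $0\le-\sum_jc_j\ln c_j\le k\ln(1/\beta)$ on $\mathcal C$. By Thm. 1, the gap is at most

$$\eta\ln(1/\beta)\lesssim\frac{k\ln(en/d)\ln(1/\beta)}{\kappa d}\le\frac{k\ln^2(e/\beta)}{\kappa d}.\qquad∎$$
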